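# DECISION-PRESERVING TRANSFORMATIONS OF PARTIALLY OBSERVABLE ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An environment can be given new actions and observations while its decision problem stays the same. We determine when this happens for finite partially observable environments and what it costs to recognize. Two environments have equal optimal values in every task if and only if wrappers convert each into the other, and if and only if they have a common quotient after inessential actions are deleted. Although a common quotient may be infinite, we prove that its existence is decidable and is always witnessed by a finite-state dictionary between the two interfaces. The problem is Ackermann-complete, even with one action or with no observations. No primitive recursive function bounds the smallest dictionary or the horizon at which a rule change first matters. One-way simulation is undecidable, as is equivalence when inessential actions must be detected.

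## 1. Introduction

A variant of an environment may change *its rules* or only *the way those rules are presented*. Polymorphic reinforcement learning is organized around this distinction [1]: a policy can be transported across a change of presentation, whereas a change of rules calls for adaptation. Chojecki gives sufficient conditions for transport, including bijections and homomorphisms onto a common quotient [1, Theorem A.1 and Proposition A.2]. Under partial observability the quotient must be computed from the observed history. It is then usually infinite, and the correspondence between two interfaces may depend on everything seen so far. Two questions remain. Are there other decision-preserving transformations? Can one tell from two finite specifications whether the rules have changed?

We answer both. Quotients and deletion of inessential actions account for every decision-preserving transformation (Theorem 3.3). Our main results show that a common quotient always has a finite-state witness (Theorem 4.3) and that deciding its existence is Ackermann-complete (Theorem 5.2). When actions are recorded, as when only observations are reworded, the same procedure decides whether two environments have equal value in every task. The corresponding question about one environment being at least as valuable is undecidable (Theorem 6.1).

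For fully observed models, quotients are computed in polynomial time by partition refinement [2, 3]. Probabilistic-automaton equivalence, belief bisimulation, and world-model minimization allow hidden states but keep the interface symbols fixed [4–7]. Optimal-value thresholds and trace refinement are undecidable [8, 9]. To our knowledge, decidability with an unknown history-dependent correspondence was not previously established. Proposition 3.1 is a version of the classical comparison of experiments and channels [10–13]. Theorem 3.3 has counterparts for uncontrolled processes [14, 15] and for nonprobabilistic simulation [16]. The closest complexity results are Ackermann-completeness of zeroness for polynomial automata [17] and Ackermann-hardness of bisimilarity for first-order grammars [18], both using reset counters. We also borrow finite unions of subspaces as invariants [19], Boolean bisimulation gadgets [20], and the stochastic encoding of signed matrices [21].

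## 2. Environments, tasks, and quotients

An *environment* $M=(S,A,O,\mu,K)$ has finite state, action, and observation sets and an initial row distribution $\mu$. Each step also records an *outcome* in a finite alphabet $C$, shared by the environments being compared. Outcomes are the quantities a transformation must preserve, such as rewards and constraint violations. They may be private, and are called *visible* if each observation determines the accompanying outcome. The entry $K_{a,o,c}(s,s')$ is the probability that action $a$ in state $s$ leads to $s'$, shows $o$, and records $c$. An initial observation can be supplied by a dummy first step. All probabilities are rational, and $n$ is the bit length of the explicitly listed pair $M,M'$.

For a history $h=(a_1,o_1,\ldots,a_t,o_t)$ and an outcome word $\omega=c_1\cdots c_t$, put

$$x_h(\omega)=\mu K_{a_1,o_1,c_1}\cdots K_{a_t,o_t,c_t},\qquad x_h=\sum_\omega x_h(\omega),\qquad K_{a,o}=\sum_cK_{a,o,c}.$$

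Write $|x|$ for the sum of the entries of $x$. The history is *feasible* if $x_h\ne0$. Its next-observation law and its posterior over past outcomes are then

$$P(o\mid h,a)=\frac{|x_{hao}|}{|x_h|},\qquad p_h(\omega)=\frac{|x_h(\omega)|}{|x_h|}.\tag{2.1}$$

Primes refer to $M'$, and $y_{h'}$ is the counterpart of $x_h$. The empty histories are $\varnothing,\varnothing'$.

**Definition 2.1** (Tasks and wrappers)**.** A *task* $T$ consists of a finite horizon $H$, finite nonempty sets $Q,D$, and a real utility $u(c_{1:H},q_{1:H},d_{1:H})$. Before each action the agent receives an independent uniform instruction $q_t\in Q$. After each observation it files a report $d_t\in D$. Its optimal expected utility is $V_T(M)$. The environments are *decision-equivalent* if $V_T(M)=V_T(M')$ for every task.

A *wrapper* receives $a'_t\in A'$, plays an action in $M$, sees the observation, and returns $o'_t\in O'$. It may use unlimited memory and private randomness. We say that $M$ *simulates* $M'$ if one wrapper reproduces the joint law of $(o'_{1:H},c_{1:H})$ in $M'$ for every $H$ and every $a'_{1:H}$.

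The laws then agree under adaptive policies too, because the policy contributes the same factors to both. Reports measure what the agent knows, and instructions measure what it can do on request.

**Definition 2.2** (Common quotient)**.** An abstract process has a countable state set $Z$, finite action sets $B(z)$, a kernel $\bar P$, and a law $\bar p_z$ on outcome words for each state. A *homomorphism* from $M$ consists of a map $f$ from feasible histories to $Z$ and surjections $g_h:A\to B(f(h))$ such that

$$p_h=\bar p_{f(h)},\qquad \sum_{o:f(hao)=z}P(o\mid h,a)=\bar P(z\mid f(h),g_h(a)).\tag{2.2}$$

Two environments have a *common quotient* if they have homomorphisms into one abstract process with $f(\varnothing)=f'(\varnothing')$. The same definition applies when the available actions depend on the history.

For visible rewards this is the usual homomorphism of the history MDP, preserving the joint law of reward and next abstract state. The first condition in (2.2) is then met by appending past rewards to the abstract state. The definition allows history-dependent renaming, duplicated actions, and irrelevant observation noise.

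Define the *types* of a feasible history by

$$\tau_0(h)=p_h,\qquad \tau_{H+1}(h)=\Big(p_h,\ \big\{\operatorname{Law}_{o\sim P(\cdot\mid h,a)}\tau_H(hao):a\in A\big\}\Big).\tag{2.3}$$

Write $h\equiv_Hh'$ when the depth-$H$ types agree. By induction $\tau_{H+1}$ determines $\tau_H$, so these relations decrease. Their intersection is $\equiv$.

**Lemma 2.3** (Quotients from finite depths)**.** *A common quotient exists if and only if $\varnothing\equiv\varnothing'$.*

*Proof.* Given a common quotient, induction using (2.2) expresses $\tau_H(h)$ as a function of $f(h)$, with the same function in both environments.

Conversely, suppose $h\equiv h'$. These histories have finitely many one-step extensions, so $\equiv_H$ agrees with $\equiv$ on those extensions for large $H$. Hence $h$ and $h'$ offer the same set of laws for the next $\equiv$-class. Take the classes as abstract states and these laws as abstract actions, and let $g_h(a)$ be the law induced by $a$. □

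## 3. Decision-preserving transformations

Values and wrappers define the same order, by Blackwell's separation argument.

**Proposition 3.1** (Comparison of environments)**.** *$M$ simulates $M'$ if and only if $V_T(M)\ge V_T(M')$ for every task.*

*Proof.* An agent in $M$ can run the wrapper internally, which gives the inequality.

For the converse take $Q=A'$ and $D=O'$. At horizon $H$, the laws of $(c,q,d)$ attainable in $M$ form a polytope, the convex hull of the laws of deterministic strategies. Let $P_H^*$ be the law obtained in $M'$ by playing each instruction and reporting each observation. If $P_H^*$ were outside the polytope, a separating linear functional would be a utility with $V_T(M')>V_T(M)$. Some mixture of deterministic strategies therefore realizes $P_H^*$. Conditioning on the instructions shows that this mixture is a wrapper through time $H$.

Deterministic strategies on all finite histories form a compact product space. The probability measures on it that realize $P_H^*$ form nonempty weakly compact sets, nested in $H$. Any member of their intersection is a wrapper for all horizons. □

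Mutual simulation need not give a common quotient. An environment may have an extra action that is a lottery over existing actions, or that has the effect of an existing action but reveals less. We now isolate this obstruction.

A task *starting at time $t$* may use the earlier outcomes $c_{1:t}$ in its utility. Let $V_T(h)$ be its value after a length-$t$ history. With no remaining steps this is $\sum_\omega p_h(\omega)u(\omega)$. Otherwise,

$$V_T(h)=\frac1{|Q|}\sum_q\max_a\sum_oP(o\mid h,a)\max_dV_{T\mid q,d}(hao),\tag{3.1}$$

where $T\mid q,d$ fixes the first instruction and report. The *profile* $V(h)$ lists these values over all tasks starting at time $t$. Let $\nu(h,a)$ be the finitely supported law of $V(hao)$. Let $\Phi_t$ consist of the functions $v\mapsto\max_{T\in\mathcal T}v_T$ on time-$t$ profiles, where $\mathcal T$ is a finite nonempty set of tasks.

**Lemma 3.2** (Tasks separate laws of profiles)**.** *The set $\Phi_t$ contains the constants and is closed under maxima and positive linear combinations. For $\varphi\in\Phi_{t+1}$, the quantity $\max_a\int\varphi\,d\nu(h,a)$ is a coordinate of $V(h)$. Given finitely many distinct finitely supported laws on time-$t$ profiles, some member of $\Phi_t$ has a different integral under each.*

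*Proof.* Finitely many tasks can be padded to a common horizon and common instruction and report sets without changing their values. An extra bit in the first instruction can select between utilities $2\alpha u$ and $2\beta u'$, giving value $\alpha V_T+\beta V_{T'}$ for $\alpha,\beta>0$. A sum of maxima is a maximum of sums, so the closure properties follow. Letting the first report select a member of $\mathcal T$ proves the second assertion.

A generic positive combination $\psi$ of finitely many coordinates is injective on the union of the given supports. The integrals of $\max\{\psi,s\}$, $s\in\mathbb R$, determine the law of $\psi$ and hence the law of the profile. Each pair of given laws is thus separated by a member of $\Phi_t$. A generic positive combination of these members separates all pairs. □

Call $a$ *essential* at a length-$t$ history $h$ if, for some $\varphi\in\Phi_{t+1}$, the law $\nu(h,a)$ is the unique maximizer of $\int\varphi\,d\nu$ in the set $\{\nu(h,b):b\in A\}$. Thus some task requires $a$ or a duplicate of it. The *core* of an environment retains only the essential actions at each history. Actions are *recorded* if each outcome determines the action that produced it.

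**Theorem 3.3** (Classification of decision-preserving transformations)**.** *The following are equivalent:*

1. *$M$ and $M'$ are decision-equivalent.*
2. *Each simulates the other.*
3. *Their cores have a common quotient.*

*If actions are recorded, these conditions hold if and only if $M$ and $M'$ themselves have a common quotient.*

*Proof.* Proposition 3.1 gives the equivalence of (1) and (2).

Fix feasible histories $h,h'$ of length $t$, in either environment, and $\varphi\in\Phi_{t+1}$. By Lemma 3.2 choose $\varphi_0$ separating all distinct laws available at $h$ or $h'$. For all sufficiently small $\eta>0$, the function $\varphi_\eta=\varphi+\eta\varphi_0$ also separates them, and its maximizer at $h$ maximizes the integral of $\varphi$. That maximizer is essential. Every maximum over actions in (3.1) is therefore attained by an essential action.

Under (3), induction in (3.1) now shows that the value of each task at a core history is a function of its abstract state, the same function in both environments. This proves (1).

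Next suppose $V(h)=V(h')$, and let $\varphi$ witness that a law $\nu$ is essential at $h$. Then $\nu$ maximizes the integral of $\varphi_\eta$ at $h$. The maximum is a coordinate of the profile, so it has the same value at $h'$. Since $\varphi_\eta$ separates the laws at both histories, its unique maximizer at $h'$ is also $\nu$. Thus a profile determines its set of essential laws. It determines $p_h$ as well, through tasks with no remaining steps.

Take the profiles of feasible histories as abstract states and their essential laws as abstract actions. Setting $f(h)=V(h)$ and $g_h(a)=\nu(h,a)$ gives homomorphisms from both cores. Under (1) their initial states agree, which proves (3).

If actions are recorded, each action is essential for the task that pays one exactly when that action is played. □

The last case includes any change of observations that leaves a recorded action interface in place. Equality of optimal values then forces a correspondence of histories, including histories reached by poor policies.

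## 4. Finite dictionaries across variants

Lemma 2.3 imposes infinitely many conditions, and the Bayesian update (2.1) is nonlinear. Both difficulties can be removed by following the two environments together.

**Definition 4.1** (Matchings and dictionaries)**.** A *matching* consists of a subset of $A\times A'$ projecting onto both factors and, for each of its pairs $(a,a')$, a partition of $O\sqcup O'$ into blocks $I\sqcup J$. Either part of a block may be empty. Its *links* are the tuples $(a,o,a',o')$ with $o\in I$ and $o'\in J$ for such a block.

A *dictionary* is a finite automaton with an initial state, a matching at each state, and a successor state for each link of that matching. Following links generates pairs of histories. The dictionary is *valid* if every generated pair of feasible histories satisfies

$$p_h=p'_{h'},\qquad P(I\mid h,a)=P'(J\mid h',a')\tag{4.1}$$

for every action pair and block of the current matching.

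A valid dictionary gives wrappers in both directions. On request $a'$, play a matched action $a$. On seeing $o\in I$, draw $o'$ from $P'(\cdot\mid h',a')$ conditioned on $J$. The two identities in (4.1) give the correct outcome and observation laws.

For histories of equal length, define the row vector $z(\omega)=\big(x_h(\omega)\otimes y_{h'},\ x_h\otimes y_{h'}(\omega)\big)$ and put

$$Y(h,h')=(Y_1,Y_2)=\Big(x_h\otimes y_{h'},\ \sum_\omega z(\omega)^{\mathsf T}z(\omega)\Big)\in\mathbb Q^m,\qquad m=|S||S'|+4|S|^2|S'|^2.\tag{4.2}$$

The dimension does not grow with time, and $Y=0$ if either history is infeasible. Extending the histories by $e=(a,o,a',o')$ applies the linear map

$$\Lambda_eY=\Big(Y_1(K_{a,o}\otimes K'_{a',o'}),\ \sum_cU_c^{\mathsf T}Y_2U_c\Big),\qquad U_c=\operatorname{diag}\big(K_{a,o,c}\otimes K'_{a',o'},\ K_{a,o}\otimes K'_{a',o',c}\big),$$

because the new vector $z(\omega c)$ is $z(\omega)U_c$. With the row vector $\sigma=(\mathbf1,-\mathbf1)$, define linear forms

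$$\ell_0(Y)=\sigma Y_2\sigma^{\mathsf T},\qquad \ell_{a,I,a',J}(Y)=Y_1\Big(\sum_{o\in I}K_{a,o}\otimes\mathrm{Id}-\sum_{o'\in J}\mathrm{Id}\otimes K'_{a',o'}\Big)\mathbf1^{\mathsf T}.$$

At a feasible pair their values are, respectively,

$$|x_h|^2|y_{h'}|^2\sum_\omega\big(p_h(\omega)-p'_{h'}(\omega)\big)^2,\qquad |x_h||y_{h'}|\big(P(I\mid h,a)-P'(J\mid h',a')\big).\tag{4.3}$$

Thus (4.1) is linear in $Y$.

For $X\subseteq\mathbb Q^m$, let $\operatorname{Pre}(X)$ consist of the $Y\in\ker\ell_0$ for which some matching has $\ell_{a,I,a',J}(Y)=0$ on all its blocks and $\Lambda_eY\in X$ on all its links. Put

$$X_0=\ker\ell_0,\qquad X_{H+1}=\operatorname{Pre}(X_H).\tag{4.4}$$

Since $\operatorname{Pre}$ is monotone and $X_1\subseteq X_0$, this sequence decreases.

**Lemma 4.2** (Linearization)**.** *For feasible histories of equal length, $h\equiv_Hh'$ if and only if $Y(h,h')\in X_H$.*

*Proof.* The case $H=0$ is (4.3). Suppose $h\equiv_{H+1}h'$. Match the actions whose laws in (2.3) agree. For each matched pair, group the positive-probability observations by the depth-$H$ type of their successor, and put each remaining observation in its own block. Every block has equal mass on its two sides, and every link leads into $X_H$ by induction. The posteriors agree, so $Y(h,h')\in X_{H+1}$.

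Conversely, take a matching witnessing $Y(h,h')\in X_{H+1}$. The posteriors agree, and each block has equal mass on its two sides. If that mass is positive, each feasible successor on one side is linked to each feasible successor on the other. By induction all these successors have one depth-$H$ type. Matched actions therefore have the same law of successor types. Every action is matched, so $h\equiv_{H+1}h'$. □

We use the fast-growing functions $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{(x+1)}(x)$, where the superscript denotes iteration. Each $F_j$ is primitive recursive, while $\mathrm{Ack}(x)=F_{x+1}(x)$ is not.

**Theorem 4.3** (Finite dictionaries and decidability)**.** *There is an absolute constant $\kappa$ such that, for $H_*=F_{2m+\kappa}(n)$, the following are equivalent:*

1. *$M$ and $M'$ have a common quotient.*
2. *$\varnothing\equiv_{H_*}\varnothing'$.*
3. *There is a valid dictionary with at most $H_*$ states.*
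4. *There is a valid dictionary.*

*These conditions are decidable, and a dictionary can be computed when they hold. Validity of a given dictionary can be checked in time polynomial in its size and $n$.*

*Proof.* Suppose $X$ is a union of $N$ linear subspaces. Choose a matching and assign one of these subspaces to each link. Requiring each $\Lambda_eY$ to lie in its assigned subspace makes all conditions in the definition of $\operatorname{Pre}$ linear. The union of the resulting subspaces, over all choices, is $\operatorname{Pre}(X)$.

There are at most $2^{\operatorname{poly}(n)}$ matchings, each with at most $n^2$ links. Hence $\operatorname{Pre}(X)$ is a union of at most $2^{\operatorname{poly}(n)}N^{n^2}$ subspaces. It follows that $X_H$ is a union of at most $2^{n^{O(H+1)}}\le F_k(n+H)$ subspaces, for an absolute constant $k$.

Lemma A.1 gives $H_0$ with $n+H_0<F_{k+2m+2}(n)$ and $X_{H_0}=X_{H_0+1}$. By (4.4) the sequence is constant from then on. Call its limit $X_\infty$. Taking $\kappa=k+3$, both $H_0$ and the number of subspaces needed for $X_\infty$ are at most $H_*$. Lemmas 2.3 and 4.2 show that (1) and (2) are each equivalent to $Y(\varnothing,\varnothing')\in X_\infty$.

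Assume this membership, and take the maximal subspaces of $X_\infty$ as dictionary states. Each such $L$ is contained in $\operatorname{Pre}(X_\infty)$, a finite union of subspaces indexed by the choices above. Over an infinite field, a subspace contained in a finite union of subspaces lies in one of them. A single matching therefore works on all of $L$, with each link mapping $L$ into a single maximal subspace of $X_\infty$. Use this matching and these successors at $L$, and start at a state containing $Y(\varnothing,\varnothing')$. Every generated $Y(h,h')$ lies in the current subspace, so (4.3) proves validity. This gives (3), and hence (4).

Under (4), the required linear forms vanish at every generated pair, including infeasible pairs, where $Y=0$. Induction on $H$ puts all generated pairs in $X_H$. This proves (1).

Condition (2) is a finite rational computation, elementary in $n+H_*$. To check a dictionary with $N$ states, compute at each state the span of the vectors $Y$ generated there. Starting from $Y(\varnothing,\varnothing')$, propagate a vector along links only when it enlarges the span at its state. At most $Nm$ vectors are retained, each a product of at most $Nm$ link maps applied to the initial vector. Testing the linear forms on them takes polynomial time. Enumerating dictionaries then finds a valid one whenever it exists. □

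The dictionary is finite even when the quotient is not. It stores which linear relations hold between the two beliefs, without storing either belief. The associated wrapper uses a belief only to resample within an observation block.

## 5. The cost of recognizing an unchanged problem

The class Ackermann consists of the problems decidable in time $\mathrm{Ack}(p(n))$ for some primitive recursive $p$. Completeness refers to primitive recursive many-one reductions. The class is closed under complement, and its complete problems are not primitive recursive [22].

A *linear circuit* is a finite directed graph of gates, possibly with cycles, evaluated at row vectors $w\in\mathbb Q^k$. Its gates have four forms:

- a test $[\ell]$, with $\ell\in\{-1,0,1\}^k$ a column vector, true when $w\ell=0$;
- an update $U;\alpha$, true when $\alpha$ is true at $wU$, where $U\in\{-1,0,1\}^{k\times k}$ has at most two nonzero entries per row;
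- a conjunction $\alpha\wedge\beta$;
- a disjunction $\alpha\vee\beta$.

Truth is the greatest relation satisfying these clauses. It is invariant under positive scaling of $w$. Write $e_j$ for the standard row vectors.

**Lemma 5.1** (Circuits as pairs of environments)**.** *From a linear circuit and a gate $\alpha$, one can construct in polynomial time two environments that have a common quotient if and only if $\alpha$ is true at $e_k$. They differ only in their initial state, and all outcomes are zero except for one binary terminal reward, which may be shown or withheld. They can be chosen* passive, *with one action and two observations, or* blind, *with two actions and no observation before the terminal reward.*

*Proof.* We first build a finite binary graph. Write $(u,v)$ for a new node with a $0$-edge to $u$ and a $1$-edge to $v$, and put $\langle u,v\rangle=((u,u),(u,v))$. Edges carry the identity matrix unless stated otherwise. Each gate receives a left node $L$ and a right node $R$:

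| Gate | Left node | Right node |
|---|---|---|
| $[\ell]$ | leaf carrying $\ell$ | leaf carrying $0$ |
| $U;\alpha$ | $(L_\alpha,L_\alpha)$, edges carrying $U$ | $(R_\alpha,R_\alpha)$, edges carrying $U$ |
| $\alpha\wedge\beta$ | $\langle L_\alpha,L_\beta\rangle$ | $\langle R_\alpha,R_\beta\rangle$ |
| $\alpha\vee\beta$ | $(\langle L_\alpha,L_\beta\rangle,\langle R_\alpha,R_\beta\rangle)$ | $(\langle L_\alpha,R_\beta\rangle,\langle R_\alpha,L_\beta\rangle)$ |

A hidden state consists of a node and a register $\xi\in\{0,\pm e_1,\ldots,\pm e_k\}$. In the passive version an observed fair bit selects the next edge. In the blind version the action selects it. On an edge carrying $U$, the register $\xi=\pm e_j$ moves to $\pm U_{jl}e_l$ with probability $1/2$ for each nonzero $U_{jl}$, and to $0$ with the remaining probability. Register $0$ is unchanged. These steps record outcome zero.

At a leaf carrying $\ell$, the next step pays one with probability $(1+\xi\ell)/2$ and enters an absorbing state. The two environments start with register $e_k$ at the left and right nodes of the designated gate.

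The edge bits give no further information about the register. Its conditional mean $w$ therefore changes to $wU/2$ on each edge, and success at a leaf has probability $(1+w\ell)/2$. Before termination, types depend only on the time, the node, and $w$. All comparisons below are at equal times.

Two branching nodes are $\equiv_{H+1}$-related exactly when their children are $\equiv_H$-related in one of the two orders. This holds both for uniform laws on two children and for sets of two children. The four grandchildren of $\langle u,v\rangle$ form the multiset $\{u,u,u,v\}$, so two such nodes are $\equiv_{H+2}$-related exactly when their first entries and their second entries are $\equiv_H$-related.

Let $E_H(\alpha,w)$ say that $L_\alpha$ and $R_\alpha$, with register mean $w$, have equal depth-$H$ types. Then $E_0$ always holds, and

$$\begin{aligned}
E_{H+1}([\ell],w)&\iff w\ell=0,\\
E_{H+1}(U;\alpha,w)&\iff E_H(\alpha,wU/2),\\
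E_{H+2}(\alpha\wedge\beta,w)&\iff E_H(\alpha,w/4)\text{ and }E_H(\beta,w/4),\\
E_{H+3}(\alpha\vee\beta,w)&\iff E_H(\alpha,w/8)\text{ or }E_H(\beta,w/8).
\end{aligned}\tag{5.1}$$

In the last line, matching equal edge bits works exactly when $E_H(\beta,w/8)$ holds. Matching opposite bits works exactly when $E_H(\alpha,w/8)$ holds.

Induction on $H$ shows that truth implies every $E_H$. Conversely, the $E_H$ decrease, so a disjunction satisfying all of them has one input satisfying all of them. Their intersection, closed under positive scaling, is therefore a post-fixed point of the truth clauses and is contained in truth. Lemma 2.3 completes the proof. □

**Theorem 5.2** (Exact complexity of recognizing a rule change)**.** *Deciding whether two finite environments have a common quotient is Ackermann-complete. Hardness holds for both the passive and the blind environments of Lemma 5.1. Decision equivalence of environments with recorded actions is also Ackermann-complete.*

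*Proof.* Membership follows from Theorem 4.3, since $m$ is polynomial in $n$.

A reset counter machine has finitely many locations and transitions that increment, decrement, or reset a counter. Counters start at zero, and a run is legal if they never become negative. Deciding whether a legal run reaches a given location is Ackermann-complete [22, 23]; see also [18].

For a machine with $k-1$ counters, represent an integer counter vector $v$ by $w=(v,1)$. Each operation is a permitted update matrix. For every location $\lambda$ introduce a gate

$$\mathrm{Safe}_\lambda=\Big(\bigvee_{i<k}[v_i+1=0]\Big)\vee\beta_\lambda,\tag{5.2}$$

where the displayed test has vector $(e_i+e_k)^{\mathsf T}$. At the target, $\beta_\lambda$ is the false test $[e_k^{\mathsf T}]$. Elsewhere it is the conjunction of $U;\mathrm{Safe}_{\lambda'}$ over all transitions from $\lambda$ to $\lambda'$, with the empty conjunction represented by $[0]$.

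Along a legal run all tests $v_i+1=0$ fail. Truth at the initial configuration would therefore propagate along the run, and it is impossible at the target.

If no legal run reaches the target, consider the legally reachable configurations together with all configurations having a counter equal to $-1$. The latter satisfy (5.2) through a test. The former are not at the target and have all their successors in this set. The greatest-fixed-point convention makes (5.2) true throughout the set.

The initial gate is thus true at $e_k$ exactly when the target is unreachable, and Lemma 5.1 proves hardness. A single action is trivially recorded, so Theorem 3.3 gives the last assertion. □

**Corollary 5.3** (Late differences and expensive translations)**.**

1. *No primitive recursive function of $n$ bounds the shortest horizon of a task separating two inequivalent passive environments.*
2. *No primitive recursive function of $n$ bounds the smallest valid dictionary of a pair that has one.*
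3. *For blind environments promised to have a common quotient, deciding which first action of $M'$ corresponds to action $0$ of $M$ is Ackermann-hard.*

*Proof.* By (3.1), $\varnothing\equiv_H\varnothing'$ implies equal values through horizon $H$. A bound as in (1) would therefore reduce equivalence to comparing types at primitive recursive depth. A bound as in (2) would permit a primitive recursive search over dictionaries. Both contradict Theorem 5.2.

For (3), reduce an Ackermann-complete problem and its complement to gates $\alpha,\beta$, adding unused counters to equalize dimensions. Exactly one gate is true, so the environments for $\alpha\vee\beta$ have a common quotient. Corresponding actions must have $\equiv$-related successors. Hence action $0$ corresponds to action $0$ when $\beta$ is true, and to action $1$ when $\alpha$ is true. □

Knowing that two variants have the same rules can thus leave the translation of a single action beyond every primitive recursive time bound. A short horizon lowers the cost.

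**Proposition 5.4** (Bounded horizons)**.** *With $H$ given in unary, deciding $\varnothing\equiv_H\varnothing'$ is PSPACE-complete.*

*Proof.* Membership in $X_H$ is decided by existentially choosing a matching, checking its linear forms, and universally choosing a link, for $H$ rounds. The entries of $Y$ keep polynomial bit length, and alternating polynomial time is PSPACE [24].

For hardness, translate a quantified Boolean formula into an acyclic linear circuit, with one initially zero counter per variable. Replace a quantifier by the conjunction or disjunction of leaving its counter unchanged and incrementing it. Literals are the tests $v_i=0$ and $v_i-1=0$. By (5.1), truth equals $E_H$ when $H$ is three times the number of gates. □

## 6. Simulation, transfer, and scope

The decision procedure rests on equations between probabilities. One-way transfer also involves inequalities, and no corresponding procedure exists.

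**Theorem 6.1** (The boundary of decidability)**.** *Whether $M$ simulates $M'$ is undecidable, even with one action and visible outcomes. Decision equivalence is undecidable with two unrecorded actions.*

*Proof.* For a rational probabilistic automaton over an alphabet $\Sigma$, with acceptance probabilities $p(w)$, it is undecidable whether $p(w)>1/2$ for some word [25, 26].

Both environments show and record independent uniform symbols from $\Sigma\cup\{\#\}$ until the first $\#$. They then draw a fair bit and show either that bit or an erasure, recording a blank outcome. One step later they show and record the bit and terminate. In $M$ the early hint is present with probability $1/2$. In $M'$ the hidden state runs the automaton, and the hint is present exactly when it accepts.

If $p(w)\le1/2$ for all $w$, a wrapper simulates $M'$ by forwarding an available hint with probability $2p(w)$. If $p(w)>1/2$ for some $w$, pay one when that word occurs and the report at the hint step equals the final bit. Conditional on the word, the value is $3/4$ in $M$ and $(1+p(w))/2>3/4$ in $M'$. Simulation is then impossible.

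For the second assertion, let the first action in $N$ choose between starting $M$ and starting $M'$, while both first actions in $N'$ start $M$. This step has blank observation and outcome, and later actions have no effect. Then $N$ simulates $N'$. The wrapper and task above show that $N'$ simulates $N$ exactly when $p(w)\le1/2$ for all $w$. □

Together with Theorem 3.3, this locates the undecidability of equivalence in the passage to cores. Table 1 collects the results.

**Table 1.** Comparing two finite environments.

| Relation | Complexity | Source |
|---|---|---|
| Equal laws with identical symbols | Polynomial time | [4] |
| Common quotient, states and outcomes visible | Polynomial time | [2, 3] |
| Equal types at a unary horizon | PSPACE-complete | Proposition 5.4 |
| Common quotient | Ackermann-complete | Theorem 5.2 |
| Decision equivalence, actions recorded | Ackermann-complete | Theorem 5.2 |
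| One-way simulation | Undecidable | Theorem 6.1 |
| Decision equivalence, actions unrecorded | Undecidable | Theorem 6.1 |

The quotient in [1, Proposition A.2] preserves only expected rewards. Its history-level version is also Ackermann-complete. Take $C$ to be a singleton and attach each action's expected reward to its law in (2.3). For reward column vectors $r_a,r'_{a'}$, each matched pair then contributes the further linear equation $Y_1(r_a\otimes\mathbf1^{\mathsf T}-\mathbf1^{\mathsf T}\otimes r'_{a'})=0$. The proofs of Theorems 4.3 and 5.2 are otherwise unchanged, with the terminal reward withheld.

These results concern exact equivalence of explicitly specified models with a common time unit. They do not cover interfaces that change the duration of actions, or kernels estimated from logs. The differences in Corollary 5.3 can be extremely small. Indeed, for recorded rewards in $[0,1]$, agreement of depth-$H$ types bounds the difference of optimal $\gamma$-discounted values by $\gamma^H/(1-\gamma)$.

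For a designer of environment families, the gap between Theorems 4.3 and 5.2 has a direct consequence. Every pair with a common quotient has a finite certificate, and a generator that supplies it permits verification in time polynomial in its size. Recovering it from the two environments alone is always possible, but has no primitive recursive time bound.

## Appendix A. Descending unions of subspaces

The following is a standard controlled-descent argument; compare [17, 27].

**Lemma A.1** (Length of a controlled chain)**.** *Let $n\ge1$ and $X_0\supseteq X_1\supseteq\cdots$, where $X_H$ is a union of at most $F_k(n+H)$ subspaces of $\mathbb Q^m$. Then $X_H=X_{H+1}$ for some $H$ with $n+H<F_{k+2m+2}(n)$.*

*Proof.* Call the maximal subspaces contained in a finite union its components. Since $\mathbb Q$ is infinite, they occur in every representation of the union. Let $N_j$ count the components of dimension $j$.

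A strict inclusion $X'\subsetneq X$ decreases $(N_m,\ldots,N_0)$ lexicographically. To see this, take the largest dimension $j$ in which the component sets differ. A $j$-dimensional component of $X'$ lies in a component of $X$. The latter cannot have larger dimension, since it would then be a component of $X'$ too. The $j$-dimensional components of $X'$ therefore form a proper subset of those of $X$.

Index the chain by $i=n+H$. For $0\le j\le m+1$, we claim that strict descent at every step from $i$ to $F_{k+2j}(i)$ forces $(N_m,\ldots,N_j)$ to decrease. The case $j=0$ was just proved. For the inductive step put $l=k+2j$. Monotonicity gives

$$F_{l+2}(i)\ge F_{l+1}(F_k(i))\ge F_l^{(F_k(i)+1)}(i).$$

The longer interval thus contains $F_k(i)+1$ consecutive intervals covered by the claim for $j$. If $(N_m,\ldots,N_{j+1})$ stayed constant, $N_j$ would decrease $F_k(i)+1$ times from a value at most $F_k(i)$, which is impossible. This proves the claim.

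For $j=m+1$ the vector is empty and cannot decrease. Strict descent therefore fails between $n$ and $F_{k+2m+2}(n)$. □
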